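# Differentially Private Distributed Mean Estimation with Guaranteed Output, an Honest Majority and Additive Server Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed mean estimation, $n$ clients hold vectors in the $d$-dimensional unit ball, and $N$ servers help to estimate their average. The PRIME protocol of Bangalore, Cheu and Venkitasubramaniam does this with differential privacy, guaranteed output delivery and clients that speak only once. It uses a random oracle, tolerates fewer than $N/3$ malicious servers, and has its servers exchange $nd\cdot\mathrm{poly}(N)$ field elements.

We replace the product $nd$ by a sum. Our servers exchange $(n+d)\cdot\mathrm{poly}(N)$ bits, up to polylogarithmic factors. Given private channels and broadcast among the servers, the protocol is secure against a static, unbounded adversary that controls any minority of the servers and any number $t$ of clients. Its mean-squared error is $O(t^2/n^2+d\log(1/\delta)/(\varepsilon n)^2)$, as with a trusted curator.

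An attack can cause $O(t)$ honest inputs to be left out, and none when $N$ is constant. The running time is polynomial if $N$ is at most logarithmic or the corrupt fraction of servers is bounded away from $1/2$. Otherwise it has a factor $2^N$.

## 1 Introduction

*Distributed mean estimation* (DME) asks for the average of vectors held by many clients. It is the basic step of federated learning, where both the number of clients $n$ and the dimension $d$ are large. In the Prio architecture [10], each client secret-shares its vector among a few servers and leaves. The servers check the inputs, add their shares and release the result.

Much of the appeal of this design is that the long vectors never travel between servers. Prio and its successors [4, 20, 21] exchange only short verification messages and one sum per server. However, a malicious server can spoil their output. The recent three-server protocol ViSA [26] detects such a server, but then aborts.

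Bangalore, Cheu and Venkitasubramaniam [1] gave a protocol, PRIME, that always delivers a differentially private estimate if fewer than a third of the servers are malicious. SCIF [23] guarantees the output of secure aggregation at the same threshold. Any such protocol faces an ambiguity. A malicious client that sends bad shares to a few honest servers looks like an honest client accused by a few malicious servers, so it cannot simply be rejected. PRIME repairs the disputed shares by broadcasting masked copies of all shares. This costs $d$ field elements for every client and server. We therefore ask:

> *Can differentially private DME have guaranteed output against malicious servers and clients, while the servers' communication grows only as $n+d$?*

We want a protocol with four properties.

- (a) **Privacy.** The adversary's view is differentially private, however many clients it controls.
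- (b) **Guaranteed output.** No minority of servers can stop the protocol.
- (c) **Robustness.** An attack by $t$ clients moves the estimate by $O(t/n)$.
- (d) **Low communication.** Clients speak once, and each adds only polylogarithmically many bits to the traffic among a fixed number of servers.

### 1.1 Our Contributions

We answer the question positively. Write $N$ for the number of servers, $T$ for the bound on corrupt servers, and $t$ for the number of corrupt clients. The protocol does not need to know $t$. We use the network of PRIME: synchronous private channels, with broadcast among the servers only.

**Theorem 1.1 (Informal version of Theorem 3.2).** *Let $T<N/2$, $\varepsilon\le1$, $\delta\le1/2$ and $\kappa=\Theta(\log(ndN/\varepsilon\delta))$. There is a DME protocol that is $(\varepsilon,\delta)$-differentially private and guarantees output against a static, unbounded, malicious adversary. Its mean-squared error is*
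$$O\Big(\frac{t^2}{n^2}+\frac{d\log(1/\delta)}{\varepsilon^2n^2}\Big).$$
*Each client sends one message to each server, and the servers send $(n+d)\cdot\mathrm{poly}(N,\kappa)$ bits in total under every attack.*

*At most $O(t)$ honest inputs are left out. None need be if $N$ is constant or $T<N/3$. The running time is polynomial if $T\le(1/2-\Omega(1))N$, and has a factor $2^N$ in general.*

| | Corrupt servers | Output | Security | Server communication |
|---|---|---|---|---|
| PRIME [1] | $T<N/3$ | guaranteed | computational | $nd$ |
| ViSA [26] | 1 of 3 | may abort | computational | $n\sqrt d+d$ |
| Generic MPC [19] | $T<N/2$ | guaranteed | statistical | $nd$ |
| **This work** | $T<N/2$ | guaranteed | statistical | $n+d$ |

*Table 1: Communication is shown for fixed $N$, without logarithmic factors.*

Besides the entries in Table 1, we improve the main theorem of PRIME in three ways.

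- Its error under attack contains the term $\tilde O\big(\frac{t^2}{n^2}\cdot\frac{d}{\varepsilon^2n}\big)$. Ours does not.
- Its privacy degrades with $t$ and is stated for $t\le n/6$. Ours is the same for every $t$.
- Its clients send $O(d)$ field elements to each server. For $T<N/3$ and large $d$, ours can send $O(d/N)$, if $O(t)$ omissions are allowed.

**On the scope of the improvement.** The threshold, statistical security and error bound can all be obtained from generic multiparty computation (MPC) at cost $nd$. Our contribution is to obtain them at cost $n+d$. We know of no earlier protocol for this task with guaranteed output and worst-case server communication $o(nd)$.

PRIME keeps some advantages. Its aggregation step supports arbitrary predicates, takes a constant number of rounds and always includes every honest input. We treat only the Euclidean ball and use more rounds among the servers. We have not optimized the polynomial in $N$ and $\kappa$, so our saving is asymptotic, for $\min(n,d)$ large relative to these parameters.

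### 1.2 Our Techniques

The servers use generic MPC to emulate a trusted *referee*. The referee can afford about $n+d$ operations, so it cannot read the inputs.

#### 1.2.1 Secure Aggregation

**Summing before certifying.** We never repair a share. Each client's vector is reconstructed from its own set of servers. Every server weights its shares accordingly and gives the referee a single sum. Only then does the referee publish a short random projection $R$. The servers supply a sketch of every client's vector, and the referee checks that these sketches are short and add up to the sketch of the total.

The sketches of corrupt clients may be false. It is enough that those of honest clients are true. The difference $\Delta$ between the submitted total and the honest total was fixed before $R$, and $R\Delta$ is a sum of $t$ short vectors. Hence $\Delta$ is short. Clients need not prove anything about their inputs.

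**Identifying a lying server.** A failed check forces a new attempt, which costs $n+d$, so each failure must make progress. We use a sharing in which every two servers hold a common vector. One of them deposits short secret fingerprints of it with the referee. If the two later disagree, a sum-check against these fingerprints identifies a corrupt server.

**Clients that can change their input.** For a corrupt client, too few honest servers may hold shares to determine its vector. The corrupt servers can then alter that vector without being caught. Removing such clients one by one could take $t$ attempts. However, each such failure reveals that a certain public set of servers contains an honest server. We treat the set of honest servers as a concept to be learned from these examples. Setting aside $O(t)$ clients then limits the number of failures to $O(N\log n)$.

#### 1.2.2 Differential Privacy

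The referee adds discrete Gaussian noise once, to the accepted total. Generating noise inside MPC goes back to Dwork et al. [12], and server-side noise is suggested in [1, Remark 3.7]. The lower bound in [1, Section 5] concerns noise added by clients, so it does not apply here.

## 2 Security Definition

There are $n$ clients, $N$ servers and an output party $\mathcal O$. The network is synchronous, channels are private and authenticated, and the servers have a broadcast channel. There is no setup. In the first round each client sends one message to each server, and it does nothing else. Missing or malformed messages are read as zeros. Communication counts include broadcasts.

The adversary is static, rushing, malicious and computationally unbounded. It corrupts at most $T$ servers, any set $\mathcal C$ of clients, and possibly $\mathcal O$. We write $t=|\mathcal C|$, $\mathcal H=[n]\setminus\mathcal C$, and $H$ for the set of honest servers.

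**Definition 2.1.** Let client $i$ hold $X_i\in\mathbb R^d$ with $\|X_i\|\le1$, and let $\mu=\frac1n\sum_iX_i$.

- A protocol is *$(\varepsilon,\delta)$-private* if, for every adversary, its view together with the output is $(\varepsilon,\delta)$-differentially private with respect to changing one honest input.
- It has *error $\alpha(t)$* if, for all inputs and every adversary corrupting $t$ clients, an honest $\mathcal O$ always outputs some $\hat\mu$, and $\mathbb E\|\hat\mu-\mu\|^2\le\alpha(t)$.

A protocol *realizes* a functionality with statistical error $\zeta$ if every adversary has a simulator with the following property. For all inputs, the joint distributions of view and output in the real and ideal executions are within statistical distance $\zeta$.

## 3 Differentially Private Distributed Mean Estimation

### 3.1 Building Blocks

We use the following functionality, which is realized in Section 4. It gives the adversary no way to abort.

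> **Functionality $\mathcal F_{\mathsf{Sum}}$**, with parameters $B,\eta,q$ and a circuit $\mathcal Z$ that samples a vector in $\mathbb Z^d$.
>
> 1. Each honest client sends $W_i\in\mathbb Z^d$ with $\|W_i\|\le B$.
> 2. The adversary, having received nothing, sends $Q\subseteq\mathcal H$ with $|Q|\le qt$ and $\Delta\in\mathbb Z^d$ with $\|\Delta\|\le(1+\eta)tB$.
> 3. The functionality samples $Z\leftarrow\mathcal Z$ and sends $\sum_{i\in\mathcal H\setminus Q}W_i+\Delta+Z$ to $\mathcal O$.

The discrete Gaussian $\mathcal N_{\mathbb Z}(\sigma^2)$ gives each integer $z$ mass proportional to $e^{-z^2/2\sigma^2}$.

**Theorem 3.1 (From [8] and [6]).** *The distribution $\mathcal N_{\mathbb Z}(\sigma^2)$ has mean zero and variance at most $\sigma^2$. Adding independent samples to the coordinates of an integer-valued function with $\ell_2$-sensitivity $s$ is $\big(\psi+2\sqrt{\psi\ln(1/\delta')},\delta'\big)$-differentially private for every $\delta'\in(0,1)$, where $\psi=s^2/2\sigma^2$.*

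### 3.2 Protocol and Main Theorem

Set
$$g=\lceil\sqrt{n+d}\,\rceil,\qquad B=2g,\qquad\eta=1,\qquad\sigma=\big\lceil4B\sqrt{\ln(2/\delta)}/\varepsilon\big\rceil.$$
Client $i$ obtains $W_i$ by rounding each coordinate of $gX_i$ to an adjacent integer, independently and without bias. Then $\|W_i\|\le g+\sqrt d\le B$. The parties run the protocol for $\mathcal F_{\mathsf{Sum}}$, with $\mathcal Z$ approximating $\mathcal N_{\mathbb Z}(\sigma^2)^d$. The output party divides the result by $ng$ and projects it onto the unit ball.

**Theorem 3.2 (Main Theorem).** *Let $T<N/2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. For a suitable $\kappa=\Theta(\log(ndN/\varepsilon\delta))$, this protocol has the following properties in the model of Section 2.*

1. *It is $(\varepsilon,\delta)$-private.*
2. *For every $t\le n$, it has error $O\big(\frac{t^2}{n^2}+\frac{d\log(1/\delta)}{\varepsilon^2n^2}\big)$.*
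3. *A client sends each server $O\big(dN/(N-2T)^2\big)$ field elements and $\mathrm{poly}(N,\kappa)$ further bits. The field has size $O\big(n\sqrt{(n+d)\kappa}+N\big)$.*
4. *The servers send $(n+d)\cdot\mathrm{poly}(N,\kappa)$ bits in total.*

*The protocol can be instantiated in each of the following ways.*

| Variant | Setting | Honest inputs omitted | Running time |
|---|---|---|---|
| I | any $T<N/2$ | at most $4t$ | $2^N\mathrm{poly}(n,d,N,\kappa)$ |
| II | $T\le(1/2-\gamma)N$, constant $\gamma>0$ | at most $2t/\gamma$ | polynomial |
| III | $T<N/2$, constant $N$ | none | polynomial |
| IV | $T<N/3$ | none | polynomial |

*In Variant IV, $N-3T$ replaces $N-2T$ in item 3. The omission bounds hold except with probability $2^{-\Omega(\kappa)}$.*

The proof is in Appendix F.

## 4 Norm-Certified Secure Aggregation

Fix $B\ge1$, $\eta\in(0,1]$, an integer $\kappa\ge\log_2(2ndNB/\eta)$, and an integer packing parameter $1\le\ell\le N-2T$. Put
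$$D=T+\ell,\quad L=\frac{\ell(\ell+1)}2,\quad m=\lceil d/L\rceil,\quad h=N-T-D+1,\quad\tau=1+\frac\eta8.$$
Then $h\ge1$ and $\tau^4\le1+\eta$. Let $k=\lceil c_0\kappa/\eta^2\rceil$ for a large absolute constant $c_0$. Let $\mathbb F=\mathbb F_p$, where $p$ is the least prime above $\max(800nB\sqrt k,\,2N)$. Inputs are padded with zeros and viewed as $m\times L$ matrices over $\mathbb F$.

### 4.1 The Referee

The referee is an incorruptible party whose initial state is one private message from each client. In each step it applies a randomized Boolean circuit to its state and to private messages from the servers. It then updates its state and publishes a string to the servers. The circuit may depend on all earlier published strings. Its last step also produces a message for $\mathcal O$.

The referee's *work* is the worst-case total size of these circuits, counting input and output wires.

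**Lemma 4.1 (Consequence of [19]).** *If $T<N/2$, a referee with work $w$ can be emulated with guaranteed output, statistical error $2^{-\kappa}w\cdot\mathrm{poly}(N,\kappa)$, and server communication $w\cdot\mathrm{poly}(N,\kappa)$. Each bit from a client to the referee becomes $\mathrm{poly}(N,\kappa)$ bits in that client's single message to each server.*

### 4.2 Sharings and Fingerprints

Fix distinct $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_\ell\in\mathbb F$. A *sharing* is a symmetric polynomial $F(x,y)$ with coefficients in $\mathbb F^m$ and degree less than $D$ in each variable. Its *secret* is the $m\times L$ matrix with columns $F(\beta_u,\beta_v)$, $u\le v$. The *share* of server $j$ is $F(\alpha_j,\cdot)$.

**Lemma 4.2.**

1. *For every matrix $W$ and every set of at most $T$ servers, some sharing of $W$ gives those servers zero shares.*
2. *Let $|J|\ge D$. Polynomials $(f_j)_{j\in J}$ of degree less than $D$ with $f_j(\alpha_{j'})=f_{j'}(\alpha_j)$ for all $j,j'\in J$ are the shares of a unique sharing.*
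3. *For $|G|\ge D$ there are linear maps $\Lambda_{G,j}$ such that every sharing $F$ has secret $\sum_{j\in G}\Lambda_{G,j}(F(\alpha_j,\cdot))$. They satisfy $\Lambda_{G,j}(Rf)=R\,\Lambda_{G,j}(f)$ for every matrix $R$ with $m$ columns.*

Lemmas 4.1 and 4.2 are proved in Appendix A.

Let $\mathbb K$ be the smallest extension of $\mathbb F$ with at least $2^\kappa$ elements, and let $\nu=\max(1,\lceil\log_2m\rceil)$. For a vector $s$, padded to length $2^\nu$, let $\tilde s:\mathbb K^\nu\to\mathbb K$ be its multilinear extension. A *fingerprint* of $s$ is a pair $(\rho,\tilde s(\rho))$, where the *point* $\rho$ is uniform in $\mathbb K^\nu$.

A referee holding a pair $(\rho,w)$ can test a server's claim that $\langle r,s\rangle=v$, for public $r$. It runs the sum-check protocol [18] with $\rho$ as the challenges, as in [9].

> **Procedure Check.** For $u=1,\dots,\nu$, the server privately sends a polynomial $\phi_u$ of degree at most 2, and then the referee publishes $\rho_u$. An honest server sends
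> $$\phi_u(x)=\sum_{b\in\{0,1\}^{\nu-u}}(\tilde r\tilde s)(\rho_1,\dots,\rho_{u-1},x,b).$$
> At the end the referee publishes a verdict. It accepts if $\phi_1(0)+\phi_1(1)=v$, if $\phi_u(0)+\phi_u(1)=\phi_{u-1}(\rho_{u-1})$ for all $u>1$, and if $\phi_\nu(\rho_\nu)=\tilde r(\rho)w$.

**Lemma 4.3 (From [18]).** *Let $w=\tilde s(\rho)$. An honest server with a true claim is accepted for every $\rho$. If $\rho$ is uniform and independent of $s$, the claim and the server's prior view, a false claim is accepted with probability at most $2\nu/|\mathbb K|$.*

A claim about $\tilde s(z)$ is a special case, with $\tilde r(\rho)=\prod_u\big(z_u\rho_u+(1-z_u)(1-\rho_u)\big)$. Checking it takes $O(\nu)$ field operations.

### 4.3 Sketches

For a matrix $X$ over $\mathbb F$, let $\|X\|$ be the Frobenius norm of its lift to integers in $(-p/2,p/2)$. This satisfies the triangle inequality. A *sketching matrix* is a $k\times m$ matrix with independent entries equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Write $\|Y\|_*=\sqrt{2/k}\,\|Y\|$. Call $R$ *faithful for $(X,b)$* if
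$$\|X\|\le b\ \Rightarrow\ \|RX\|_*\le\tau b\qquad\text{and}\qquad\|RX\|_*\le b\ \Rightarrow\ \|X\|\le\tau b.$$

**Lemma 4.4.** *For fixed $X\in\mathbb F^{m\times L}$ and $0\le b\le2nB$, a sketching matrix is faithful for $(X,b)$ except with probability $2^{-\kappa}$.*

This is a modular Johnson–Lindenstrauss lemma of the kind used in [14, 21]. Appendix C proves the form we need.

### 4.4 Quarantine Rules

The protocol will publicly bar a set $E_i$ of servers from handling client $i$. For $J\subseteq[N]$, let $c(J)$ be the number of clients $i$ with $E_i\cap J\ne\emptyset$. Later, clients may be *exposed* one at a time.

A *quarantine rule* maps the sets $E_i$ and the list of exposed clients to a set $Q\subseteq[n]$. It returns $Q=\emptyset$ when the list is empty.

**Definition 4.5.** A sequence of exposures is *legal for* $H\subseteq[N]$ if each newly exposed client $i$ lies outside the current $Q$ and satisfies $|E_i|\le T$ and $|E_i\cap H|\ge h$. A rule is a *$(q,M)$-rule* if, for all sets $E_i$, every $H$ and every sequence legal for $H$:

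- the sequence has length at most $M$, and
- every $Q$ returned contains at most $q\cdot c(H)$ clients with $E_i\cap H=\emptyset$.

**Lemma 4.6.** *The following rules exist.*

1. *A halving rule with $q=4$ and $M=\lfloor(N+1)(\log_2n+3)\rfloor$, running in time $2^N\mathrm{poly}(n,N)$.*
2. *A polynomial-time load rule with $q=2N/h$ and $M=\lfloor\log_2n\rfloor+1$.*
3. *A polynomial-time exact rule with $q=0$ and $M=2^N$. If $h>T$, one can take $M=0$.*

The proof is in Appendix D.

### 4.5 The Aggregation Protocol

Fix a $(q,M)$-rule. A *triple* is $(i,j,j')$, where $i$ is a client and $j<j'$ are servers. Messages to the referee are private. It publishes only what is specified below.

> **Protocol $\Pi_{\mathsf{Sum}}$**
>
> **Upload.** Client $i$ picks a uniform sharing $F_i$ of $W_i$ and sends $f_{ij}=F_i(\alpha_j,\cdot)$ to server $j$. For all $j<j'$, it sends the referee an independent fingerprint of $F_i(\alpha_j,\alpha_{j'})$.
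>
> **Binding.** Initially every $E_i$ is empty. Do the following for all triples in parallel, writing $s=f_{ij}(\alpha_{j'})$ and $s'=f_{ij'}(\alpha_j)$.
>
> 1. Server $j'$ deposits $2\kappa$ independent fingerprints of $s'$ with the referee, arranged in $\kappa$ pairs.
> 2. The referee picks a random member of each pair and publishes its point. The other member stays *sealed*. Server $j$ answers each published point $z$ with $\tilde s(z)$.
> 3. If all answers match the deposited values, the referee announces that the triple is *certified*. Otherwise it publishes the first point with a mismatch and runs Check on $j$'s answer there, using the client's fingerprint. If Check accepts, $j'$ is added to $E_i$. If not, $j$ is added.
>
> **Aggregation.** The set $E$ of *expelled* servers starts empty. Throughout, $G_i=[N]\setminus(E\cup E_i)$. Repeat the following attempt.
>
> 1. Permanently *discard* every client with $|G_i|<N-T$. Compute $Q$ by the rule. Let $A$ be the set of clients that are neither discarded nor in $Q$, and let $A_j=\{i\in A:j\in G_i\}$.
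> 2. Each server $j\notin E$ sends $S_j=\sum_{i\in A_j}\Lambda_{G_i,j}(f_{ij})$. The referee sets $S=\sum_{j\notin E}S_j$ and then publishes a fresh sketching matrix $R$.
> 3. Each server $j\notin E$ sends the $D$ coefficients of $y_{ij}=Rf_{ij}$, for all $i\in A_j$. The referee sets $y_i=\sum_{j\in G_i}\Lambda_{G_i,j}(y_{ij})$.
> 4. The referee carries out the first case that applies. It publishes the case and the indices it selects.
>    - **(a)** Some $j$ has $RS_j\ne\sum_{i\in A_j}\Lambda_{G_i,j}(y_{ij})$. Expel the first such $j$.
>    - **(b)** For some triple with $i\in A$ and $j,j'\in G_i$, the vectors $y_{ij}(\alpha_{j'})$ and $y_{ij'}(\alpha_j)$ differ in a coordinate $u$. Take the first such triple and coordinate. Server $j$ has claimed a value for $\langle R_u,s\rangle$, where $R_u$ is row $u$ of $R$. Run Check on this claim with each sealed fingerprint of the triple. If any run accepts, expel $j'$. Otherwise expel $j$.
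>    - **(c)** This case has not been carried out before. Discard all $i\in A$ with $\|y_i\|_*>\tau B$.
>    - **(d)** Some $i\in A$ has $\|y_i\|_*>\tau^3B$. Expose the first such $i$.
>    - **(e)** Otherwise, lift $S$ to the integers, remove the padding, add $Z\leftarrow\mathcal Z$, send the result to $\mathcal O$ and halt.
>
> If $T+M+2$ attempts pass without case (e), the referee sends $0$ to $\mathcal O$.

**Theorem 4.7.** *Let $T<N/2$. With the referee emulated as in Lemma 4.1, $\Pi_{\mathsf{Sum}}$ realizes $\mathcal F_{\mathsf{Sum}}$ with statistical error $2^{-\kappa}\mathrm{poly}(n,d,N,M,\kappa,|\mathcal Z|,1/\eta)$. The costs are as follows.*

- *A client sends each server $D\lceil d/L\rceil$ field elements and $\mathrm{poly}(N,\kappa)$ further bits.*
- *The servers send $\big((M+1)(n+d)+|\mathcal Z|\big)\cdot\mathrm{poly}(N,\kappa,1/\eta)$ bits in total.*

Security is proved in Appendix E.

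**Efficiency.** A share has $Dm$ field elements, and a client makes fewer than $N^2$ fingerprints of $O(\kappa^2)$ bits each. For the servers, we bound the referee's work and suppress factors $\mathrm{poly}(N,\kappa,1/\eta)$.

Binding costs $O(1)$ per triple, because its Checks concern only claims about $\tilde s(z)$. In an attempt, reading and sketching the $S_j$ costs $O(d)$, since $mL\le d+N^2$. Reading and testing the $y_{ij}$ costs $O(n)$. Case (b) treats a single triple and costs $O(d)$, for evaluating $\tilde R_u$ at $\kappa$ points. The state has size $O(n+d)$, and binding and each attempt take $O(\nu)$ steps. Noise is sampled once. Lemma 4.1 now gives the stated costs.

## 5 Limits on Error and Resilience

For completeness we record why the error and the threshold in Theorem 3.2 are the right targets. These arguments are standard and are not part of our contribution.

The privacy term is needed even with a trusted curator, in the parameter range of Steinke and Ullman [22]. For the term $t^2/n^2$, let $e_1$ be a unit vector and let the corrupt clients ignore their inputs. These inputs may all be $e_1$ or all be $-e_1$, and the two means are $2t/n$ apart.

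Without an honest majority the problem reduces to the local model, as studied in [2].

**Proposition 5.1.** *In the model of Section 2, if $T\ge N/2$, every $(\varepsilon,\delta)$-private protocol has $\alpha(0)\ge e^{-\varepsilon}(1-\delta)/n$.*

*Proof.* Let the inputs be independent and uniform in $\{\pm e_1\}$, and let $T$ corrupt servers stay silent. The output depends on $X_i$ only through the messages $Y_i$ sent to the other $N-T\le T$ servers. Those servers could themselves be corrupt, so $Y_i$ is differentially private. If $P,P'$ are its two conditional laws, then
$$\mathbb E\,\mathrm{Var}(\langle X_i,e_1\rangle\mid Y_i)=\sum_y\frac{2P(y)P'(y)}{P(y)+P'(y)}\ge\sum_y\min(P(y),P'(y))\ge e^{-\varepsilon}(1-\delta).$$
The inputs remain independent given all the $Y_i$. Summing the variances and dividing by $n^2$ proves the claim. ∎

We do not claim that the term $n$ in the communication is necessary. We also leave open whether, for all $T<N/2$, additive communication is possible with no omissions and with all costs polynomial in $N$.

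## References

[1] L. Bangalore, A. Cheu, M. Venkitasubramaniam. PRIME: Differentially private distributed mean estimation with malicious security.

[2] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: Simultaneously solving how and what. CRYPTO 2008.

[3] M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC 1988.

[4] D. Boneh, E. Boyle, H. Corrigan-Gibbs, N. Gilboa, Y. Ishai. Zero-knowledge proofs on secret-shared data via fully linear PCPs. CRYPTO 2019.

[5] E. Boyle, N. Gilboa, Y. Ishai, A. Nof. Efficient fully secure computation via distributed zero-knowledge proofs. ASIACRYPT 2020.

[6] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016-B.

[7] R. Canetti. Security and composition of multiparty cryptographic protocols. Journal of Cryptology, 2000.

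[8] C. Canonne, G. Kamath, T. Steinke. The discrete Gaussian for differential privacy. NeurIPS 2020.

[9] G. Cormode, J. Thaler, K. Yi. Verifying computations with streaming interactive proofs. PVLDB, 2011.

[10] H. Corrigan-Gibbs, D. Boneh. Prio: Private, robust, and scalable computation of aggregate statistics. NSDI 2017.

[11] R. Cramer, I. Damgård, S. Dziembowski, M. Hirt, T. Rabin. Efficient multiparty computations secure against an adaptive adversary. EUROCRYPT 1999.

[12] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: Privacy via distributed noise generation. EUROCRYPT 2006.

[13] M. Franklin, M. Yung. Communication complexity of secure computation. STOC 1992.

[14] C. Gentry, S. Halevi, V. Lyubashevsky. Practical non-interactive publicly verifiable secret sharing with thousands of parties. EUROCRYPT 2022.

[15] C. Hazay, M. Venkitasubramaniam, M. Weiss. Your reputation's safe with me: Framing-free distributed zero-knowledge proofs. IACR ePrint 2022/1523.

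[16] M. Hirt, U. Maurer, B. Przydatek. Efficient secure multi-party computation. ASIACRYPT 2000.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning, 1988.

[18] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. Journal of the ACM, 1992.

[19] T. Rabin, M. Ben-Or. Verifiable secret sharing and multiparty protocols with honest majority. STOC 1989.

[20] M. Rathee, Y. Zhang, H. Corrigan-Gibbs, R. A. Popa. Private analytics via streaming, sketching, and silently verifiable proofs. IEEE S&P 2024.

[21] G. Rothblum, E. Omri, J. Chen, K. Talwar. PINE: Efficient norm-bound verification for secret-shared vectors. arXiv:2311.10237.

[22] T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.

[23] J. Su, L. Bangalore, H. Berger, J. Yi, S. Castor, M. Sherr, M. Venkitasubramaniam. SCIF: Privacy-preserving statistics collection with input validation and full security. PoPETs 2025.

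[24] K. Talwar. Differential secrecy for distributed data and applications to robust differentially secure vector summation. arXiv:2202.10618.

[25] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[26] F. Wang, J. Mao, Y. Cao, W. Song, C. Chen, K.-L. Ong. Verifiable differential privacy for secure aggregation in malicious settings. arXiv:2612.01647.

## A Preliminaries

We use two results of Rabin and Ben-Or [19] for $T<N/2$; see also [11].

- **Secure computation.** With private channels and broadcast, any randomized circuit of size $w$ can be evaluated securely with guaranteed output. The statistical error is at most $w2^{-\kappa}$, and communication and time are $w\cdot\mathrm{poly}(N,\kappa)$.
- **Robust secret sharing.** A bit can be shared and reconstructed by circuits of size $\mathrm{poly}(N,\kappa)$, so that any $T$ shares are independent of the bit. If the dealer is honest, reconstruction is correct except with probability $2^{-\kappa}$, even when the holders of $T$ shares alter them.

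*Proof of Lemma 4.1.* Each client robustly shares every bit of its message to the referee. For each step, the servers securely evaluate a circuit that reconstructs the state, applies the referee's circuit, outputs the public string and shares the new state afresh. A failed reconstruction gives $0$. The last step shares the output, and the servers forward these shares to $\mathcal O$.

By sequential composition [7], we may treat these evaluations as ideal. The adversary's shares of honest messages and of states can be simulated by shares of zero. Altering them has no effect, except with probability $2^{-\kappa}$ per bit. All shares of a corrupt client's message come from the adversary, so the simulator can compute the message that the first step reconstructs. If $\mathcal O$ is corrupt, the simulator learns the output in the last step and shares it honestly. ∎

*Proof of Lemma 4.2.* (1) Let $V(x)=\prod_j(x-\alpha_j)$, taken over the given servers. Write $W_{uv}=W_{vu}$ for the columns of $W$. Let $U$ be the polynomial of degree less than $\ell$ in each variable with $U(\beta_u,\beta_v)=W_{uv}/(V(\beta_u)V(\beta_v))$. It is symmetric, and $V(x)V(y)U(x,y)$ is the required sharing.

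(2) Take $I\subseteq J$ of size $D$, with Lagrange polynomials $\lambda_j$ for the points $(\alpha_j)_{j\in I}$. The only candidate is $F(x,y)=\sum_{j\in I}\lambda_j(x)f_j(y)$. It is symmetric on a $D\times D$ grid, hence symmetric. For $j'\in J$ and $j\in I$,
$$f_{j'}(\alpha_j)=f_j(\alpha_{j'})=F(\alpha_{j'},\alpha_j).$$
Agreement at $D$ points gives $f_{j'}=F(\alpha_{j'},\cdot)$.

(3) Let $I$ be the first $D$ members of $G$. For $j\in I$, let $\Lambda_{G,j}(f)$ have columns $\lambda_j(\beta_u)f(\beta_v)$, $u\le v$. For other $j$, let it be zero. ∎

## B Related Work

**Norm verification.** Talwar [24] checks the norms of shared vectors with random projections. Modular versions appear in Gentry, Halevi and Lyubashevsky [14] and in PINE [21]. These works test each input. We also project a total that has already been submitted, which lets us tolerate corrupt inputs that are never fixed.

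**Distributed proofs.** Boneh et al. [4] give short proofs on shared data. Boyle et al. [5] use them for fully secure MPC among parties that stay online. Hazay, Venkitasubramaniam and Weiss [15] prevent corrupt verifiers from framing a prover. Whisper [20] batches verification across clients and can communicate less than we do, but does not guarantee correct output against a malicious server.

**Borrowed tools.** Bivariate sharing comes from [3], and packing from [13]. Our binding phase adapts information checking and its cut-and-choose test [19], which [11] combines with bivariate sharing. We make the checks short with the streaming verification of [9]. Restarting after removing cheaters follows player elimination [16]. The halving rule applies the halving algorithm of online learning [17].

## C Proof of Lemma 4.4

For $b=0$, the first implication is trivial. The second follows from the case $b=1/3$, since a nonzero matrix has norm at least 1. So assume $b>0$, and note that $p\ge400b\sqrt k$. Identify $X$ with its integer lift, and let $r$ denote a row of $R$.

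**Over the integers.** The variable $\|rX\|^2$ has mean $\|X\|^2/2$. It is a sum, over the columns of $X$, of squares of subgaussian variables. By the triangle inequality its subexponential norm is $O(\|X\|^2)$. Bernstein's inequality [25, Section 2.8] shows that, except with probability $2e^{-\Omega(\eta^2k)}$, the integer product satisfies
$$\|X\|/\tau\le\|RX\|_*\le\tau\|X\|.\tag{1}$$
Reduction modulo $p$ cannot increase the norm, so the first implication follows.

For the second, suppose $\|X\|>\tau b$. We must show that $\|RX\|_*>b$ modulo $p$. If $\|X\|\le20b$, then by (1) the entries of $RX$ are at most $20\tau b\sqrt{k/2}<p/2$ in absolute value. Reduction changes nothing, and (1) gives the claim.

**Large matrices.** Suppose $\|X\|>a$, where $a=20b$. We show that, modulo $p$,
$$\Pr[\|rX\|\ge a/2]\ge1/48.\tag{2}$$

First suppose some row $X_u$ has norm at least $a$. Fix the entries of $r$ other than $r_u$, and let $U$ be their contribution to $rX$. If $\|U\|\ge a/2$, then $r_u=0$ succeeds. Otherwise both $r_u=1$ and $r_u=-1$ succeed. Either way the probability is at least $1/2$.

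Now suppose every row has norm below $a$. Choose a set $J$ of rows with $a^2\le\sum_{u\in J}\|X_u\|^2<2a^2$. Let $Y=\sum_{u\in J}r_uX_u$, computed over the integers. Then $a^2/2\le\mathbb E\|Y\|^2<a^2$.

Each $r_u$ is the average of two independent signs, so each coordinate of $Y$ satisfies $\mathbb EY_l^4\le3(\mathbb EY_l^2)^2$. By Minkowski's inequality, $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. The Paley–Zygmund inequality gives $\Pr[\|Y\|\ge a/2]\ge1/12$. Since $p\ge20a$, Markov's inequality gives $\Pr[\|Y\|\ge p/4]\le1/25$.

So with probability at least $1/24$ we have $a/2\le\|Y\|<p/4$, and then $2Y$ has norm at least $a$ modulo $p$. In that event, for any contribution $U$ of the other rows, one of $U+Y$ and $U-Y$ has norm at least $a/2$ modulo $p$. As $Y$ is symmetric and independent of $U$, (2) follows.

By a Chernoff bound, except with probability $e^{-\Omega(k)}$, at least $k/100$ rows of $RX$ have norm at least $a/2$. Then $\|RX\|_*\ge\sqrt2\,a/20>b$. A large enough $c_0$ makes the total failure probability at most $2^{-\kappa}$. ∎

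## D Proof of Lemma 4.6

Fix $H$ and a sequence of exposures that is legal for $H$.

**The halving rule.** For $u\in\{0,1,2,4,8,\dots\}$, let $\mathcal J_u$ be the family of sets $J\subseteq[N]$ that satisfy $c(J)\le u$ and meet $E_i$ for every exposed $i$. Take the least $u$ with $\mathcal J_u\ne\emptyset$. Let $Q$ contain the clients $i$ for which $E_i$ meets more than half the members of $\mathcal J_u$. If no such $u$ exists, which cannot happen on a legal sequence, return $\emptyset$. Before any exposure, $u=0$ and $Q=\emptyset$.

The set $H$ meets every exposed $E_i$, so $u\le2c(H)$. Counting pairs $(i,J)$ with $E_i\cap J\neq\emptyset$ gives
$$|Q|\cdot|\mathcal J_u|/2\le\sum_{J\in\mathcal J_u}c(J)\le u|\mathcal J_u|.$$
Hence $|Q|\le4c(H)$.

A newly exposed client is outside $Q$, so its exposure removes at least half of $\mathcal J_u$. Thus at most $N+1$ exposures occur at each value of $u$. The value of $u$ never decreases, and it takes at most $\log_2n+3$ values.

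**The load rule.** Let $\omega_i$ be the $h$-th smallest of the numbers $c(\{j\})$, $j\in E_i$. Set $\omega_i=\infty$ if $|E_i|<h$. Always $\omega_i\ge1$. Let $\omega$ be the largest $\omega_i$ among exposed clients, or $0$ if there are none. Return $Q=\{i:\omega_i\le2\omega\}$.

An exposed client has at least $h$ members of $H$ in $E_i$, so $\omega\le c(H)\le n$. Every $i\in Q$ has at least $h$ servers $j\in E_i$ with $c(\{j\})\le2\omega$. Counting these pairs $(i,j)$ gives $h|Q|\le2\omega N\le2Nc(H)$. The first exposure makes $\omega\ge1$, and each later one more than doubles it. So there are at most $\log_2n+1$ exposures.

**The exact rule.** Let $Q$ contain every $i$ for which $E_i$ equals the set of some exposed client. All these sets meet $H$, so $q=0$. Each exposure has a new set, so there are at most $2^N$. If $h>T$, no exposure is legal. ∎

## E Proof of Theorem 4.7

The costs were established in Section 4.5. By Lemma 4.1, it suffices to prove security with an ideal referee.

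### E.1 Good Executions

Call client $i$ *anchored* if $|H\setminus E_i|\ge D$. In each attempt, let
$$\Delta=S-\sum_{i\in A\cap\mathcal H}W_i.$$
We exclude four events. The first three are as follows.

- **(F1)** A Check that uses an honest party's fingerprint of some vector accepts a claim that is false for that vector.
- **(F2)** A triple with $j,j'\in H$ and $s\ne s'$ is certified.
- **(F3)** A triple with $j\in H$ is certified, although none of its sealed fingerprints $(\rho,w)$ has $w=\tilde s(\rho)$.

If $j,j'\notin E_i$, the triple $(i,j,j')$ is certified. So outside (F2), the shares held by $H\setminus E_i$ agree pairwise. For an anchored client they determine a sharing $F_i^*$, by Lemma 4.2(2). Let $x_i$ be its secret. The fourth event is:

- **(F4)** Event (F2) does not occur, and in some attempt $R$ is not faithful for some $(X,b)$, where $X$ is $\Delta$ or one of the $x_i$, and $b\in\{B,\tau B,\tau^2B,t\tau^3B\}$.

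An execution is *good* if none of these events occurs.

**Lemma E.1.** *An execution is good except with probability $2^{-\kappa}\mathrm{poly}(n,N,M,\kappa)$.*

*Proof.* Every fingerprint is used in at most one Check. For sealed fingerprints this holds because case (b) expels one of the two servers. Before that Check, nothing published depends on an honestly made fingerprint. Lemma 4.3 therefore bounds (F1) by $2\nu2^{-\kappa}$ per Check.

For (F2), the nonzero multilinear polynomial $\tilde s-\tilde s'$ must vanish at a uniform point. This has probability at most $\nu2^{-\kappa}$ per triple.

For (F3), every pair must have exactly one member that is correct for $s$, and the referee must pick that member in all $\kappa$ pairs. This has probability at most $2^{-\kappa}$ per triple.

For (F4), the matrices $\Delta$ and $x_i$ are fixed before $R$ is drawn, and all four radii are at most $2nB$. So Lemma 4.4 applies. A union bound completes the proof. ∎

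**Lemma E.2.** *In a good execution the following hold.*

1. *Every honest client has $E_i\cap H=\emptyset$ and is anchored, with $x_i=W_i$.*
2. *Only corrupt servers are expelled.*
3. *If neither (a) nor (b) applies in an attempt, then $RS=\sum_{i\in A}y_i$, and $y_i=Rx_i$ for every anchored $i\in A$.*
4. *No honest client is discarded, and no anchored client is exposed.*
5. *Case (e) is reached. At that point $|\mathcal H\setminus A|\le qt$ and $\|\Delta\|\le(1+\eta)tB$.*

*Proof.* (1) Consider a triple of an honest client. If both servers are honest, it is certified. Suppose instead that it has a mismatch. If $j$ is honest, its answer is true, Check accepts, and $j'$ is barred. If $j'$ is honest, the deposited value is true, so $j$'s answer is false. Since (F1) does not occur, $j$ is barred. Thus no honest server enters $E_i$. As $|H|\ge N-T\ge D$, the client is anchored and $F_i^*=F_i$.

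(2) An honest server never triggers (a), by Lemma 4.2(3). In case (b) the triple is certified. Its servers cannot both be honest, since then $s=s'$ and their sketches would agree.

If $j$ is honest, some sealed fingerprint is correct for $s$, since (F3) does not occur. That run accepts, and $j'$ is expelled. If $j'$ is honest, the claim of $j$ differs from $\langle R_u,s'\rangle$. Since (F1) does not occur, all runs reject, and $j$ is expelled.

(3) Summing the equalities tested in (a) gives $RS=\sum_{i\in A}y_i$. Let $i\in A$ be anchored. By (2), $H\setminus E_i\subseteq G_i$. Every honest $j'\in G_i$ sends $y_{ij'}=RF_i^*(\alpha_{j'},\cdot)$. For corrupt $j\in G_i$ and every $j'\in H\setminus E_i$, the test in (b) gives
$$y_{ij}(\alpha_{j'})=y_{ij'}(\alpha_j)=RF_i^*(\alpha_j,\alpha_{j'}).$$
These are at least $D$ points, so $y_{ij}=RF_i^*(\alpha_j,\cdot)$ as well. Lemma 4.2(3) gives $y_i=Rx_i$.

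(4) An honest client has $H\subseteq G_i$, so it is not discarded in step 1. By (3) and faithfulness, it has $\|y_i\|_*\le\tau B$, so it is not discarded in (c).

No exposure precedes case (c). Hence $Q=\emptyset$ at that time, and every remaining client is tested. An anchored client that survives has $\|x_i\|\le\tau^2B$. In any later attempt that gets past (a) and (b), it has $\|y_i\|_*=\|Rx_i\|_*\le\tau^3B$. So it is never exposed.

(5) An exposed client lies outside $Q$ and has $|E_i|\le T$, because it belongs to $A$. By (4) it is not anchored, so
$$|E_i\cap H|\ge(N-T)-(D-1)=h.$$
The exposures are therefore legal for $H$, and there are at most $M$ of them. Cases (a) and (b) occur at most $T$ times in total, and (c) occurs once. So (e) is reached within $T+M+2$ attempts.

By (1), $c(H)\le t$. Honest clients outside $A$ lie in $Q$ and have $E_i\cap H=\emptyset$, so there are at most $qt$ of them. Finally, (1) and (3) give
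$$R\Delta=\sum_{i\in A\cap\mathcal C}y_i.$$
Case (d) does not apply, so $\|R\Delta\|_*\le t\tau^3B$. Faithfulness gives $\|\Delta\|\le\tau^4tB\le(1+\eta)tB$. ∎

### E.2 Simulation

The simulator runs the protocol with the adversary. It plays the referee and all honest parties, and gives every honest client the input $0$. On reaching case (e) with total $S^0$, it sends $\mathcal F_{\mathsf{Sum}}$ the set $\mathcal H\setminus A$ and the unpadded integer lift of $S^0$. If (e) is not reached, or these values violate the bounds of the functionality, it sends $(\emptyset,0)$. If $\mathcal O$ is corrupt, the simulator passes on the functionality's output as the referee's last message.

We couple this execution with the real one. For each honest client, fix a sharing $P_i$ of $W_i$ that gives the corrupt servers zero shares, using Lemma 4.2(1). If the simulated client uses $F_i^0$, let the real client use $F_i^0+P_i$. This is a uniform sharing of $W_i$. Use the same values for all other coins, including the fingerprint points and $Z$.

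Suppose both executions are good. We show by induction over the steps that the adversary sees the same messages in both, up to the final message to $\mathcal O$. It then also sends the same messages.

*Upload.* The shares of corrupt servers are the same, by the choice of $P_i$.

*Binding and case (b).* Suppose the client and both servers of a triple are honest. In both executions the triple is certified and never triggers (b). Only its random points are published.

For any other triple, the vectors $s$ and $s'$ held by its honest members are the same in both executions. If the client is corrupt, they came from the adversary. If the client is honest, one of the servers is corrupt, so $P_i(\alpha_j,\alpha_{j'})=0$. Hence all fingerprints, answers, compared sketch values, Check messages and verdicts for this triple coincide.

*Steps 1 and 2 of an attempt.* The sets $G_i$, $Q$ and $A$ are functions of published data. The matrix $R$ comes from common coins.

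*Case (a).* Honest servers pass. The outcome for a corrupt server depends only on its own messages and on published data.

*Cases (c) and (d).* Honest clients are not selected in either execution, by Lemma E.2(4). For a corrupt client, every $y_{ij}$ is either sent by the adversary or computed from a share that it sent. So $y_i$ is the same in both executions.

This completes the induction. Both executions reach (e) in the same attempt, with the same $A$ and $G_i$. Since $P_i$ gives corrupt servers zero shares, the real total $S$ satisfies
$$S-S^0=\sum_{i\in A\cap\mathcal H}\ \sum_{j\in G_i}\Lambda_{G_i,j}\big(P_i(\alpha_j,\cdot)\big)=\sum_{i\in A\cap\mathcal H}W_i\quad\text{over }\mathbb F.$$

Lemma E.2(5), applied to the simulated execution, gives $\|S^0\|\le(1+\eta)tB$ and $|\mathcal H\setminus A|\le qt$. The simulator's message is therefore admissible. The integer matrix $S^0+\sum_{i\in A\cap\mathcal H}W_i$ has norm at most $2nB<p/2$, so it is the lift of $S$. Hence the real output equals the ideal output.

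The two distributions thus differ by at most the probability that one of the executions is not good. Lemma E.1 bounds this probability. ∎

## F Proof of Theorem 3.2

**Parameters and costs.** In Variants I, II and III, take $\ell=\lceil(N-2T)/2\rceil$, with the halving, load and exact rules respectively. Then $h\ge(N-2T)/2$, so in Variant II we have $q\le2/\gamma$. In Variant IV, take $\ell=N-3T$ and the exact rule. Then $h=T+1$ and $M=0$.

In every variant, $q=O(1)$ and $M\le\mathrm{poly}(N,\kappa)$. A share has $D\lceil d/L\rceil\le2dN/\ell^2+N$ field elements.

For each noise coordinate, use rejection sampling from the uniform distribution on an integer interval of radius $\Theta(\kappa\sigma)$. With $O(\kappa^2)$ trials and $O(\kappa)$ bits of precision, the result is within statistical distance $2^{-\kappa}$ of $\mathcal N_{\mathbb Z}(\sigma^2)$. Thus $|\mathcal Z|=d\cdot\mathrm{poly}(\kappa)$.

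Items 3 and 4 and the table now follow from Theorem 4.7 and Lemma 4.6. Apart from the quarantine rule, all local computation takes polynomial time.

Let $\zeta=\min(\delta/8,1/n^2)$. For a large enough constant in $\kappa$, the real execution is within statistical distance $\zeta$ of the ideal execution with exact discrete Gaussian noise.

**Privacy.** In the ideal execution, $Q$ and $\Delta$ are chosen without any information about the honest inputs. Fix the simulator's coins and the clients' rounding coins. The view and output are then functions of $\sum_{i\in\mathcal H\setminus Q}W_i+\Delta+Z$.

Changing one honest input moves the sum by at most $2B$. Apply Theorem 3.1 with $\delta'=\delta/2$ and $\psi\le\varepsilon^2/(8\ln(2/\delta))$. The privacy parameter is at most $\varepsilon/8+\varepsilon/\sqrt2<\varepsilon$. Averaging over the fixed coins preserves this guarantee. Passing to the real execution increases $\delta/2$ by at most $(1+e^\varepsilon)\zeta\le\delta/2$.

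**Error.** Let $\bar\mu$ be the estimate in the ideal execution before projection. Then
$$ng(\bar\mu-\mu)=\sum_{i\in\mathcal H}(W_i-gX_i)+\Big(\Delta-\sum_{i\in Q}W_i-g\sum_{i\in\mathcal C}X_i\Big)+Z.$$
The first term has second moment at most $nd/4$. The second has norm at most $2tB+qtB+tg=(2q+5)tg$. The third has second moment at most $d\sigma^2$. Using $g^2\ge n$,
$$\mathbb E\|\bar\mu-\mu\|^2\le3\Big(\frac d{4n^2}+\frac{(2q+5)^2t^2}{n^2}+\frac{d\sigma^2}{n^2g^2}\Big)=O\Big(\frac{t^2}{n^2}+\frac{d\log(1/\delta)}{\varepsilon^2n^2}\Big).$$
Projection onto the unit ball does not increase the error, and it bounds the squared error by 4. So the error in the real execution is larger by at most $4\zeta\le4/n^2$, which the bound absorbs. ∎
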